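# Persistent chaos in Herglotz systems with impacts

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper we ask whether a system with impacts governed by an action-dependent Lagrangian can remain chaotic while it comes to rest. We show that it can, however strong the dissipation. Consider $N$ balls falling on a vertical line, with masses $m_1>m_2\ge\dots\ge m_N$, linear friction $\gamma>0$, and the impacts given by the nonsmooth Herglotz principle. Every regular motion tends to rest, yet the derivative of the flow along it grows at least like $\exp(ce^{\gamma t/3})$. The initial states that share a sequence of impacts up to time $t$ have volume at most $\exp(-ce^{\gamma t/3})$. The rate $\gamma/3$ is sharp, and we express the leading term of the total expansion through the Lyapunov exponents of the frictionless system. The results are applied to a wedge billiard with dissipation.

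## I. Introduction

Herglotz's principle [1] describes friction by letting the Lagrangian depend on the action. López-Gordón, Colombo and de León [2] extended it to curves with impacts. In the resulting systems, energy is lost during the flights and never at the walls. In their billiard example the particle covers only a finite length. If a force presses the system against the walls, however, the impacts never stop. It is then natural to ask whether they can keep producing chaos while the motion dies out.

For smooth systems this is not expected, since a trajectory that converges to a hyperbolic sink has only negative Lyapunov exponents. Motter, Gruiz, Károlyi and Tél [3] proposed *doubly transient* chaos, whose signatures disappear asymptotically, as the generic behaviour of undriven dissipative systems. The rigorous results on chaotic dissipative billiards that we know of keep the motion alive, for instance by a thermostat [4], or by fixing the speed and contracting the angle of reflection [5].

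Without friction, a basic chaotic system with impacts is Wojtkowski's system of falling balls [6]. He found a quadratic form on tangent vectors that never decreases when the masses are nonincreasing. Simányi [7] proved complete hyperbolicity for $m_1>m_2\ge\dots\ge m_N$. Ergodicity was proved for two balls with $m_1>m_2$ in [8], and for almost all decreasing masses in the preprint [9]. Lower bounds on impact speeds along every orbit appear in [10]. This hyperbolicity is nonuniform and the system has singularities, so the usual perturbation theory does not carry it over to positive friction.

We prove that, under Simányi's mass condition, no amount of linear friction destroys the chaos. The Lyapunov exponent becomes $+\infty$ on *every* regular trajectory, and the order of the impacts up to time $t$ carries an amount of information comparable to $e^{\gamma t/3}$. To our knowledge, these are the first results on the hyperbolicity of falling balls with friction. There are two main ingredients. The first is a deformation of Wojtkowski's form that remains exactly monotone, even for pairs of distant trajectories. The second is a scale-free estimate of the expansion gained whenever the lowest ball travels from its neighbour to the floor and back.

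The use of Lagrangian graphs and their determinants follows [8], [11], and our averaging argument is in the spirit of [12]. The decay rate of the energy is the one predicted by adiabatic invariance, and the accompanying rise in frequency is familiar with one degree of freedom [13].

The paper is organized as follows. Section II introduces the system and describes its relaxation. Section III establishes the monotonicity properties, and Section IV proves the main theorem. Section V relates the expansion to the frictionless exponents. A planar billiard is studied in Section VI, and Section VII lists some open questions.

## II. Falling balls with dissipation

### A. Herglotz equations and impacts

Given masses $m_1,\dots,m_N>0$, endow $\mathbb R^N$ with the inner product $\langle a,b\rangle=\sum m_ia_ib_i$. Norms, symmetry and positivity of operators refer to this product. We write $\mathbf 1=(1,\dots,1)$ and $(a\otimes b)x=\langle b,x\rangle a$. The admissible set and the Lagrangian are

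$$\mathcal C=\{0\le q_1\le\dots\le q_N\},\qquad L(q,v,z)=\tfrac12|v|^2-\langle\mathbf 1,q\rangle-\gamma z ,$$

where $\gamma>0$ unless otherwise stated. The Lagrangian energy is $E_L=E+\gamma z$, where $E=\frac12|v|^2+\langle\mathbf 1,q\rangle$ is the mechanical energy.

By [2, Theorem 1], a critical curve satisfies the Herglotz equations away from an impact, and preserves $E_L$ and the tangential momentum at the impact. Here the equations are

$$\dot q=v,\qquad \dot v=-\mathbf 1-\gamma v, \tag{1}$$

and at a face of $\mathcal C$ the velocity is reflected orthogonally. There are two kinds of impact.

- At an impact of *type* $0$, or *floor impact*, $q_1=0$ and $v_1$ changes from $-w$ to $w$.
- At an impact of *type* $i\ge1$, $q_i=q_{i+1}$. Put $w=v_i^--v_{i+1}^-$. Then $v^+=Rv^-$, where $R$ is the reflection in that face:

$$v_i^+=v_i^--\frac{2m_{i+1}w}{m_i+m_{i+1}},\qquad v_{i+1}^+=v_{i+1}^-+\frac{2m_iw}{m_i+m_{i+1}}. \tag{2}$$

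The action $z$ does not enter these rules. We denote the resulting flow on states $x=(q,v)$ by $\Phi_t$, or $\Phi^\gamma_t$, taking right limits at impact times.

**Definition 1.** A trajectory segment is *regular* if it has finitely many impacts, each on a single face and with $w>0$. Its *itinerary* is the list of the types of its impacts. A state with $q$ in the interior of $\mathcal C$ is *regular* if its trajectory is regular on every interval $[0,t]$.

Between impacts, a tangent vector satisfies $\frac{d}{dt}\delta q=\delta v$ and $\frac d{dt}\delta v=-\gamma\,\delta v$. Since $R\mathbf 1=\mathbf 1$, the map $(q,v)\mapsto(Rq,Rv)$ is a symmetry of (1). Hence at an impact of type $i\ge1$,

$$\delta q^+=R\,\delta q^-,\qquad \delta v^+=R\,\delta v^-. \tag{3}$$

A neighbouring trajectory reaches the floor with delay $\delta q_1^-/w$, and the accelerations of the first ball before and after the impact add up to $-2$. Hence at a floor impact,

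$$\delta q_1^+=-\delta q_1^-,\qquad \delta v_1^+=-\delta v_1^-+\frac2w\,\delta q_1^-, \tag{4}$$

and the other components do not change. It follows that $\Phi_t$ multiplies $\omega=\sum m_i\,dq_i\wedge dv_i$ by $e^{-\gamma t}$, and Lebesgue measure by $e^{-N\gamma t}$.

Fix any $E_0>0$ and let $B=\{E\le E_0\}$. The letters $c,C$ denote positive constants that depend only on the masses, $\gamma$ and $E_0$. The Lebesgue measure of a set $Z$ is written $|Z|$.

### B. Relaxation to rest

**Proposition 1 (Decay of the energy).** *For any masses, $E(t)\le Ce^{-2\gamma t/3}$ on regular segments starting in $B$. For every regular state, $e^{2\gamma t/3}E(t)$ has a positive limit, and $(q,v,z)\to0$.*

*Proof.* We have $\dot E=-\gamma|v|^2\ge-2\gamma E$, so $E$ is positive and nonincreasing. The function $F=\langle q,v\rangle$ is continuous at impacts, because the faces lie in hyperplanes through the origin. It satisfies $\dot F=\frac32|v|^2-E-\gamma F$. For $W=E+\frac{2\gamma}3F$ we obtain

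$$\dot W=-\tfrac{2\gamma}3(E+\gamma F),\qquad \frac{d}{dt}\Big(W+\tfrac{\gamma^2}{3}|q|^2\Big)=-\tfrac{2\gamma}3E .$$

The second identity and the boundedness of $B$ give $tE(t)\le\int_0^tE\le C$. Moreover, $|F|\le CE^{3/2}$. Thus, for $t\ge C$, we have $W=E(1+O(\sqrt E))\in[E/2,2E]$ and

$$\frac d{dt}\log W=-\frac{2\gamma}3+O(\sqrt E)\le-\frac\gamma3 .$$

The inequality shows that $\int\sqrt E\,dt\le C$. The equality then gives both assertions about $E$. Finally, $E_L(t)=e^{-\gamma t}E_L(0)$, so $z=(E_L-E)/\gamma\to0$. ∎

The dilation $\rho_\epsilon(q,v)=(\epsilon^2q,\epsilon v)$ multiplies $E$ by $\epsilon^2$ and volume by $\epsilon^{3N}$. It satisfies

$$\Phi^\gamma_{\epsilon s}\circ\rho_\epsilon=\rho_\epsilon\circ\Phi_s^{\epsilon\gamma}. \tag{5}$$

Put $\epsilon(t)=e^{-\gamma t/3}$ and $Y_t=\rho_{\epsilon(t)}^{-1}\circ\Phi_t$. The map $Y_t$ is injective and preserves volume. By Proposition 1, it sends $B$ into a fixed set $B'=\{E\le C\}$. Therefore

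$$\int_B|g\circ Y_t|\le\int_{B'}|g|\qquad\text{for all }g\in L^1(B'),\ t\ge0. \tag{6}$$

### C. Counting impacts

Let $\mathcal N(s,t)$ be the sum of $1+|\log(w/\epsilon(u))|$ over the impacts at times $u\in(s,t]$, counted for as long as the trajectory is regular.

**Lemma 2.** *Almost every state is regular, and for $0\le s\le t$,*

$$\int_B\mathcal N(s,t)\le C\big(e^{\gamma t/3}-e^{\gamma s/3}\big), \tag{7}$$

$$\log\|DY_t\,(DY_s)^{-1}\|\le C\big(e^{\gamma t/3}-e^{\gamma s/3}+\mathcal N(s,t)\big). \tag{8}$$

*Proof.* On the pre-impact states of type $i$, let $\nu$ be the flux measure, that is, $w$ times Lebesgue measure in the coordinates other than $q_{i+1}$. Let $\Omega$ be the set of pairs $(u,y)$ such that some trajectory from $B$ has an impact at time $u$ with pre-impact state $y$. Such a pair determines the initial state. Changing variables, we get for $g\ge0$

$$\int_B\sum_{\text{impacts}}g(u,y)\,dx=\int_\Omega g(u,y)\,e^{N\gamma u}\,du\,d\nu(y). \tag{9}$$

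On $\Omega$ we have $y\in\rho_{\epsilon(u)}B'$. The map $\rho_\epsilon$ multiplies $\nu$ by $\epsilon^{3N-1}$, and $e^{N\gamma u}\epsilon(u)^{3N-1}=e^{\gamma u/3}$. Since $1+|\log w|$ is $\nu$-integrable on $B'$, we obtain (7).

In particular, impacts accumulate in finite time only for a null set of initial states. Any other nonregular trajectory reaches two faces at once, or reaches a face with $w=0$. Such states lie in finitely many submanifolds of codimension two, so the free arcs ending at them fill a null set. The preimages of this set at rational times are also null. The same argument gives almost everywhere regularity for $\gamma=0$.

For (8), consider the vector $(\epsilon(u)^{-2}\delta q,\epsilon(u)^{-1}\delta v)$. In flight it solves a linear equation with coefficients $O(e^{\gamma u/3})$. The map (3) preserves its norm, and (4) multiplies its norm by at most $1+2\epsilon(u)/w$. ∎

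## III. Monotonicity in the presence of dissipation

From now on we assume that

$$N\ge2,\qquad m_1>m_2\ge\dots\ge m_N. \tag{10}$$

**Definition 2.** A regular segment is *slow* if $\gamma|v_i|\le\frac12$ along it, for all $i$.

By Proposition 1, all regular trajectories from $B$ are slow after a common time. Throughout this section, trajectories are slow and have bounded energy. Subsection A also covers $\gamma=0$.

### A. A monotone quadratic form

Let $\tau(s)=s/(1+\gamma s)$, and introduce the tangent coordinates

$$\xi_i=e^{\gamma t}\delta v_i,\qquad \eta_i=\delta q_i+\tau(v_i)\,\delta v_i .$$

Let $\mathbf e$ be the unit vector along the first coordinate axis.

**Proposition 3 (Infinitesimal monotonicity).** *The vectors $\xi$ and $\eta$ are constant between impacts. At an impact of type $i\ge1$ at time $t$,*

$$\xi^+=R\xi^-,\qquad \eta^+=R(\eta^-+S\xi^-), \tag{11}$$

*where $S\ge0$ has rank at most one. If $i=1$, then*

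$$\langle S\mathbf e,\mathbf e\rangle\ge ce^{-\gamma t}w,\qquad \langle RSR\,\mathbf e,\mathbf e\rangle\ge ce^{-\gamma t}w. \tag{12}$$

*At a floor impact at time $t$,*

$$\xi^+=M\big(\xi^-+\beta\langle\eta^-,\mathbf e\rangle\mathbf e\big),\qquad \eta^+=M^{-1}\eta^-, \tag{13}$$

*where*

$$M=\operatorname{diag}(r,1,\dots,1),\qquad r=\frac{1+\gamma w}{1-\gamma w}\in[1,3],\qquad \beta=\frac{2e^{\gamma t}}{rw}.$$

*Consequently, $\mathcal Q=\langle\xi,\eta\rangle$ never decreases.*

*Proof.* In flight, $\frac d{dt}\tau(v_i)=-1/(1+\gamma v_i)=\gamma\tau(v_i)-1$, which gives the first assertion. Substituting $v_1^\pm=\pm w$ and using (4), we find $\eta_1^+=\eta_1^-/r$ and $\xi_1^+=r\xi_1^-+2e^{\gamma t}\eta_1^-/w$. This is (13).

At an impact of type $i\ge1$, put $V=\operatorname{diag}(v^-)$ and $V'=R\operatorname{diag}(v^+)R$. By (3), formula (11) holds with

$$S=e^{-\gamma t}\big(\tau(V')-\tau(V)\big).$$

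Let $\mathbf n$ be a unit normal to the face. The symmetric operator $V'-V$ vanishes on the coordinate axes other than the $i$th and $(i+1)$st. It also vanishes on $\mathbf 1$, because $V'\mathbf 1=Rv^+=v^-$. Hence it vanishes on $\mathbf n^\perp$. Computing its trace from (2), we obtain

$$V'-V=a\,\mathbf n\otimes\mathbf n,\qquad a=2\,\frac{m_i-m_{i+1}}{m_i+m_{i+1}}\,w\ge0. \tag{14}$$

Let $U=I+\gamma V$ and $U'=I+\gamma V'$. Then $\tau(V')-\tau(V)=U^{-1}(V'-V)U'^{-1}$. By (14), $U'U^{-1}\mathbf n=\theta\mathbf n$, where $\theta=1+\gamma a\langle U^{-1}\mathbf n,\mathbf n\rangle\in[1,5]$. Writing $U_+=RU'R=I+\gamma\operatorname{diag}(v^+)$ and using $R\mathbf n=-\mathbf n$, we get

$$S=\frac{e^{-\gamma t}a}{\theta}\,U^{-1}\mathbf n\otimes U^{-1}\mathbf n,\qquad RSR=e^{-\gamma t}a\theta\;U_+^{-1}\mathbf n\otimes U_+^{-1}\mathbf n .$$

Thus $S\ge0$. The matrices $U$ and $U_+$ are diagonal, with entries in $[\frac12,\frac32]$. For $i=1$ we have $a\ge cw$ and $\langle\mathbf n,\mathbf e\rangle^2=m_2/(m_1+m_2)$, which proves (12).

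Finally, the increments of $\mathcal Q$ in (11) and (13) are $\langle S\xi^-,\xi^-\rangle$ and $\beta\langle\eta^-,\mathbf e\rangle^2$. ∎

*Remark 1.* For $\gamma=0$, $\mathcal Q$ is Wojtkowski's form [6]. It survives linear friction because the Möbius function $\tau$ is operator monotone.

By Proposition 3, a plane $\{\eta=K\xi\}$ with $K$ symmetric and $K\ge0$ is carried to a plane of the same kind. Write $k=\langle K\mathbf e,\mathbf e\rangle$. At impacts of type $i\ge1$ and of type $0$, respectively,

$$K^+=R(K+S)R,\qquad K^+=M^{-1}\Big(K-\frac{\beta\,K\mathbf e\otimes K\mathbf e}{1+\beta k}\Big)M^{-1}. \tag{15}$$

If $K>0$, the last bracket equals $(K^{-1}+\beta\,\mathbf e\otimes\mathbf e)^{-1}$. Hence both maps preserve positive definiteness and, by continuity, the order of nonnegative operators.

For the plane given by $K$ at time $s$, let $J_K(s,t)$ be the absolute value of the determinant of the map $\xi(s)\mapsto\xi(t)$.

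**Lemma 4.** *For $0\le s\le t\le u$,*

$$J_0(s,t)\ge1,\qquad J_0(s,u)\ge J_0(s,t)\,J_0(t,u), \tag{16}$$

$$\operatorname{tr}K(t)\le\operatorname{tr}K(s)+N(t-s)+C. \tag{17}$$

*Proof.* By (11) and (13), $J_K(s,t)$ is the product of the numbers $r(1+\beta k)\ge1$ over the floor impacts in $(s,t]$. Since (15) preserves order, $J_K\ge J_0\ge1$. This gives (16).

The operator $\widetilde K=K-e^{-\gamma t}\operatorname{diag}\tau(v_i)$ satisfies $\delta q=\widetilde K\xi$ on the plane. In flight its derivative is $e^{-\gamma t}I$. At an impact of type $i\ge1$ it is conjugated by $R$. At a floor impact its trace does not increase, since $\operatorname{tr}K$ does not increase and $\tau(v_1)$ increases. As $|\tau(v_i)|\le2|v_i|\le C$, we obtain (17). ∎

### B. Monotonicity for pairs of trajectories

For $\gamma>0$, the coordinates $\xi$ and $\eta$ are the differentials of

$$p_i=e^{\gamma t}\Big(v_i+\frac1\gamma\Big),\qquad h_i=q_i+\kappa(v_i),\qquad\text{where }\ \kappa(s)=\frac s\gamma-\frac{\log(1+\gamma s)}{\gamma^2}.$$

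Both $p$ and $h$ are constant in flight. In the terminology of [2], $v_i+1/\gamma$ is a dissipated quantity of the free motion. The number $h_i$ is the height of the apex of the $i$th free arc.

**Proposition 5 (Global monotonicity).** *If two slow segments have the same itinerary, then $\langle p-\tilde p,h-\tilde h\rangle$ is at least as large at their ends as at their beginnings.*

*Proof.* We show that an impact of each type acts on $(p,h)$ by a map that is independent of the impact time and does not decrease this pairing.

Consider type $i\ge1$, and take logarithms componentwise. From $Rq=q$ and $R\mathbf 1=\mathbf 1$ we get

$$p^+=Rp,\qquad h^+=R\big(h+\Theta(p)\big),\qquad \Theta(p)=\gamma^{-2}\big(\log p-R\log(Rp)\big).$$

Here $p$ lies in the convex set where all $p_j>0$ and $p_i>p_{i+1}$. On this set, (14) with $p$ in place of $v^-$ shows that $P'=R\operatorname{diag}(Rp)R$ and $P=\operatorname{diag}(p)$ satisfy $P'\ge P>0$. Hence $D\Theta=\gamma^{-2}(P^{-1}-P'^{-1})\ge0$. The increment of the pairing is $\langle p-\tilde p,\Theta(p)-\Theta(\tilde p)\rangle$, which is therefore nonnegative.

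At the floor, $h_1^\pm=\kappa(\pm w)$. Define $f$ on $(0,\infty)$ by $f(\kappa(-w))=\kappa(w)$ for $0<w<1/\gamma$. Its derivative is $(1-\gamma w)/(1+\gamma w)$, so $f$ is increasing and concave. The impact is given by

$$h_1^+=f(h_1),\qquad p_1^+=p_1/f'(h_1).$$

The increment of the pairing is $m_1$ times

$$p_1\Big[\frac{f(h_1)-f(\tilde h_1)}{f'(h_1)}-(h_1-\tilde h_1)\Big]+\tilde p_1\Big[\frac{f(\tilde h_1)-f(h_1)}{f'(\tilde h_1)}-(\tilde h_1-h_1)\Big].$$

Both brackets are nonnegative by concavity, and $p_1,\tilde p_1>0$. ∎

### C. Expansion during an excursion

**Lemma 6.** *If $|v_j|\le\bar v$ for all $j$ on a time interval longer than $4\bar v$, then the interval contains impacts of every type.*

*Proof.* The velocity of the centre of mass of the balls $i+1,\dots,N$ lies in $[-\bar v,\bar v]$. It jumps only at impacts of type $i$. On a slow segment, it otherwise decreases at rate at least $\frac12$. ∎

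**Definition 3.** An *excursion* is an interval $(s_0,s_3]$ between consecutive impacts of type $1$ that contains a floor impact.

A single impact may produce arbitrarily little expansion. An excursion always produces a definite amount.

**Proposition 7 (Expansion per excursion).** *Let $K(0)=I$. The function $G(t)=J_I(0,t)^2\det K(t)$ is nondecreasing, and each excursion multiplies it by at least $1+c$.*

*Proof.* A floor impact multiplies $J_I$ by $r(1+\beta k)$ and $\det K$ by $r^{-2}(1+\beta k)^{-1}$. Thus it multiplies $G$ by $1+\beta k$. An impact of type $i\ge1$, with $S=\mathbf s\otimes\mathbf s$, multiplies $G$ by

$$1+\langle K^{-1}\mathbf s,\mathbf s\rangle\ge1+\frac{\langle S\mathbf e,\mathbf e\rangle}{k}, \tag{18}$$

by the Cauchy–Schwarz inequality. Hence $G$ is nondecreasing. Impacts of type $i\ge2$ leave $k$ unchanged, because for them $R\mathbf e=\mathbf e$ and $S\mathbf e=0$.

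Let $s_1\le s_2$ be the times of the first and last floor impacts of an excursion $(s_0,s_3]$, and let $w_j$ be the value of $w$ at $s_j$. Lemma 6 gives $s_3-s_0\le2/\gamma$, so the four numbers $e^{\gamma s_j}$ are comparable.

Just before $s_1$, we have $k\ge ce^{-\gamma s_0}w_0$, by (12) and (15). So the impact at $s_1$ multiplies $G$ by at least $1+cw_0/w_1$.

Just after $s_2$, formula (15) gives

$$k^+=\frac{k}{r^2(1+\beta k)}\le\frac1\beta\le Ce^{-\gamma s_2}w_2 .$$

By (12) and (18), the impact at $s_3$ multiplies $G$ by at least $1+cw_3/w_2$.

It remains to compare the speeds. The difference $p_1-p_2$ equals $-e^{\gamma s_0}w_0$ just after $s_0$, and $e^{\gamma s_3}w_3$ just before $s_3$. In between, a floor impact at time $s$ increases it by $2e^{\gamma s}w$. An impact of type $2$ also increases it, and nothing else changes it. Therefore

$$w_0+w_3\ge c\,(w_1+w_2).$$

Thus at least one of $w_0/w_1$ and $w_3/w_2$ is at least $c$. ∎

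## IV. Persistence of chaos

**Theorem 8 (Persistent chaos).** *Assume (10), and let $\gamma>0$ be arbitrary.*

*(a) Every regular state $x\in B$ satisfies*

$$\liminf_{t\to\infty}e^{-\gamma t/3}\log\|D\Phi_t(x)\|\ge c .$$

*In particular, its largest Lyapunov exponent is $+\infty$.*

*(b) For $t\ge C$, the states of $B$ with any prescribed itinerary on $[0,t]$ form a set of measure at most $\exp(-ce^{\gamma t/3})$.*

*(c) The rate is sharp in both statements. For almost every $x$,*

$$\lim_{t\to\infty}\frac1t\log\log\|D\Phi_t(x)\|=\frac\gamma3 .$$

*If $x$ is uniformly distributed in $B$ and $t\ge C$, the Shannon entropy of its itinerary on $[0,t]$ lies between $ce^{\gamma t/3}$ and $Ce^{\gamma t/3}$.*

*Proof.* Suppose first that $E_0$ is so small that all regular trajectories from $B$ are slow. By Proposition 1 and Lemma 6, for $t\ge C$ we can divide $[t-1,t]$ into at least $ce^{\gamma t/3}$ intervals, each containing impacts of types $0$ and $1$. The union of any three consecutive intervals contains an excursion. Proposition 7 then gives $G(t)\ge\exp(ce^{\gamma t/3})$. By (17), $\det K(t)\le C(1+t)^N$. Hence

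$$J_I(0,t)\ge\exp(ce^{\gamma t/3})\qquad(t\ge C). \tag{19}$$

Since $J_I(0,t)\le(Ce^{\gamma t}\|D\Phi_t\|)^N$, statement (a) follows.

Let $Z$ be the set in (b), without the null set of states that have an impact at time $t$. At time $0$ we use the coordinates $p$ and $b=h-p$. They preserve Lebesgue measure, and $b$ is bounded on $B$. Let $Z_b$ be the slice of $Z$ on which $b$ is fixed.

Two distinct points of $Z_b$ initially satisfy $\langle p-\tilde p,h-\tilde h\rangle=|p-\tilde p|^2>0$. By Proposition 5, the map $p(0)\mapsto p(t)$ is therefore injective on $Z_b$. Its Jacobian has absolute value $J_I(0,t)$, and its image lies in $[0,2e^{\gamma t}/\gamma]^N$. By (19),

$$|Z_b|\le Ce^{N\gamma t}\exp(-ce^{\gamma t/3}).$$

Integrating in $b$ and decreasing $c$ proves (b).

Now let $E_0$ be arbitrary. After a fixed time $t_0$, all regular trajectories from $B$ lie in a sublevel set of the kind just treated. The chain rule gives (a). For (b), suppose that the prescribed itinerary has length $n$. The itinerary on $[t_0,t]$ is one of its $n+1$ final subwords, so

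$$|Z|\le C(n+1)\exp(-ce^{\gamma t/3}).$$

On the other hand, $(n+1)|Z|\le Ce^{\gamma t/3}$ by (7). Multiplying these two inequalities gives (b).

For (c), estimate (7) and the Borel–Cantelli lemma show that, for almost every $x$, we have $\mathcal N(0,n)\le n^2e^{\gamma n/3}$ for all large integers $n$. Since $\|D\Phi_t\|\le\|DY_t\|$, estimate (8) and part (a) give the limit.

The lower bound on the entropy follows from (b). For the upper bound, add a terminal symbol to each itinerary. This gives a prefix code in $N+1$ letters, so the entropy is at most $\log(N+1)$ times the mean length of the code. That length is at most $Ce^{\gamma t/3}$, by (7). ∎

*Remark 2.* Any two regular trajectories approach each other, since both tend to rest. Part (b) shows that the instability is nevertheless observable. No ball of initial states of radius larger than $C\exp(-ce^{\gamma t/3})$ has a common itinerary up to time $t$.

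*Remark 3.* A growing frequency of impacts does not by itself cause this behaviour. If all the masses are equal, then $D\Phi_t(x)$ is *bounded* in $t$ for every regular $x$.

Indeed, after relabelling, the balls pass through each other, so it suffices to consider one slow ball. At a bounce $p$ is multiplied by $r$. By (13), $p\eta$ is constant and $\xi/p$ changes by $O(e^{-\gamma t}/w)$. Both $w$ and the time between bounces are comparable to $e^{-\gamma t/3}$. These changes thus add up to $O(\int_0^\infty e^{-\gamma t/3}dt)$, and $\delta q$ and $\delta v$ stay bounded.

## V. Relation with the frictionless system

Let $\pm\lambda_1(x),\dots,\pm\lambda_N(x)$, with $\lambda_1\ge\dots\ge\lambda_N\ge0$, be the Lyapunov exponents of $\Phi^0$ at $x$. The direction of the flow gives $\lambda_N=0$, and (5) gives $\lambda_j\circ\rho_\epsilon=\lambda_j/\epsilon$. Simányi's theorem [7] states that, under (10), $\lambda_{N-1}>0$ almost everywhere. We accumulate these exponents along the damped motion:

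$$\Lambda_j(t,x)=\int_0^t\lambda_j(\Phi_sx)\,ds=\int_0^te^{\gamma s/3}\lambda_j(Y_sx)\,ds .$$

Let $\sigma_1\ge\dots\ge\sigma_{2N}$ be the singular values of $D\Phi_t(x)$. Since $\Phi_t^*\omega=e^{-\gamma t}\omega$, they satisfy $\sigma_j\sigma_{2N+1-j}=e^{-\gamma t}$.

**Theorem 9 (Leading term of the expansion).** *Assume (10). Up to errors whose norms in $L^1(B)$ are $o(e^{\gamma t/3})$,*

$$\sum_{j=1}^{N-1}\log\sigma_j=\sum_{j=1}^{N-1}\Lambda_j,\qquad \log\sigma_{N-1}\ge\Lambda_{N-1},\qquad \log\sigma_N=0. \tag{20}$$

*For every $\delta>0$ there is $c_\delta>0$ such that, for each large $t$, we have $\sigma_{N-1}\ge\exp(c_\delta e^{\gamma t/3})$ outside a subset of $B$ of measure at most $\delta$.*

*If $\Phi^0$ is ergodic on $\{E=1\}$, with exponents $\bar\lambda_j$ there, then*

$$\sqrt{E(t)}\,\log(\sigma_1\cdots\sigma_{N-1})\longrightarrow\frac3\gamma\big(\bar\lambda_1+\dots+\bar\lambda_{N-1}\big)\quad\text{in measure on }B. \tag{21}$$

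*Proof.* Put $\ell_d=\lambda_1+\dots+\lambda_d$ for $d\le N$. For an integer $T\ge1$, a small friction $\alpha\ge0$ and $y\in B'$, define

$$\phi_d^\alpha(y)=\log\big\|{\textstyle\bigwedge^d}D\Phi_T^\alpha(y)\big\|,\qquad \psi^\alpha(y)=\log J_0(0,T),\qquad \chi_d^\alpha(y)=\int_0^T\ell_d(\Phi_s^\alpha y)\,ds ,$$

where $J_0$ is computed along $\Phi_s^\alpha y$. We will bound the expansion from above with $\phi$ and from below with $\psi$.

*Step 1: for fixed $T$, these functions are continuous at $\alpha=0$ in $L^1(B')$.*

Let $\mathcal N^\alpha(y)$ be the sum of $1+|\log w|$ over the impacts of $\Phi_s^\alpha y$ with $0<s\le T$. Almost every frictionless segment is regular and has no impact at its ends. Such a segment depends smoothly on $\alpha$. Hence $\mathcal N^\alpha$, $\phi_d^\alpha$ and $\psi^\alpha$ converge almost everywhere as $\alpha\to0$.

The set $B'$ is forward invariant, so (9) gives

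$$\int_{B'}\mathcal N^\alpha\le e^{N\alpha T}\,T\int_{B'}(1+|\log w|)\,d\nu .$$

Equality holds for $\alpha=0$, because $\Phi^0$ is invertible almost everywhere on $B'$. By the lemmas of Fatou and Scheffé, $\mathcal N^\alpha\to\mathcal N^0$ in $L^1$. By (3) and (4), $|\phi_d^\alpha|+|\psi^\alpha|\le C(T+\mathcal N^\alpha)$. So $\phi_d^\alpha$ and $\psi^\alpha$ also converge in $L^1$. This bound also justifies the theorems of Oseledets and Kingman for $\Phi^0$, and shows that $\ell_d\in L^1(B')$.

The operators $g\mapsto\int_0^Tg\circ\Phi_s^\alpha\,ds$ on $L^1(B')$ have norm at most $Te^{N\alpha T}$. They converge on continuous functions as $\alpha\to0$, and hence on all of $L^1(B')$. Thus $\chi_d^\alpha\to\chi_d^0=T\ell_d$.

*Step 2: as $T\to\infty$, we have $\phi_d^0/T\to\ell_d$ and $\psi^0/T\to\ell_N$ in $L^1(B')$.*

The first limit is Kingman's theorem. For the second, fix an Oseledets regular point. Let $\mathcal E^s$ be its stable subspace. The symplectic orthogonal of $\mathcal E^s$ is the sum $\mathcal E^{cs}$ of the subspaces with nonpositive exponents.

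We claim that the Lagrangian plane $\mathcal L=\{\eta=0\}$ meets $\mathcal E^s$ trivially. Along the orbit of a vector in the intersection, $\mathcal Q$ starts at $0$, never decreases and tends to $0$. So all its increments vanish. As $M=I$ without friction, (11) and (13) then preserve the norm of $(\xi,\eta)$. Since the vector decays, it is zero.

Taking symplectic orthogonals, we see that $\mathcal L+\mathcal E^{cs}$ is the whole tangent space. Thus the exponents induced on $\mathcal L$ include all the positive ones, with multiplicity, and no negative ones. The volume of $\mathcal L$ therefore grows at the exponential rate $\ell_N$.

In the coordinates $(\xi,\eta)$, this volume is multiplied by $J_0(0,T)\det(I+K(T)^2)^{1/2}$. The second factor grows at most polynomially, by (17). Hence $\psi^0/T\to\ell_N$ almost everywhere. Since $0\le\psi^0\le\phi_N^0+C$, the convergence holds in $L^1$.

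*Step 3: summation along the damped motion.*

Given $\delta>0$, choose $T$ so that

$$\|\phi_d^0-T\ell_d\|_{L^1}<\delta T\quad(d\le N),\qquad \|\psi^0-T\ell_N\|_{L^1}<\delta T .$$

Take $t_0$ large, and put

$$\epsilon_j=\epsilon(t_j),\qquad \alpha_j=\gamma\epsilon_j,\qquad t_{j+1}=t_j+T\epsilon_j .$$

By Step 1, we can choose $t_0$ so that $\phi_d^{\alpha_j}-\chi_d^{\alpha_j}$ and $\psi^{\alpha_j}-\chi_N^{\alpha_j}$ have norm less than $\delta T$ in $L^1(B')$ for all $j$. We also require that all trajectories from $B$ be slow after $t_0$.

The differences $e^{\gamma t_{j+1}/3}-e^{\gamma t_j/3}$ are bounded and at least $\gamma T/3$. So, if $t_n\le t<t_{n+1}$, then $nT\le3e^{\gamma t/3}/\gamma$. By (5),

$$Y_{t_{j+1}}=\rho_{\epsilon_j/\epsilon_{j+1}}\circ\Phi_T^{\alpha_j}\circ Y_{t_j}.$$

The product of the norms of these dilations is at most $e^{2\gamma t/3}$. The scaling (5) multiplies $\xi$ and $\eta$ by constants, so it leaves $J_0$ unchanged. By (6)–(8), the intervals $[0,t_0]$ and $[t_n,t]$ contribute terms that stay bounded in $L^1(B)$.

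We now use the submultiplicativity of norms and (16). Up to errors $O(t)$ in $L^1(B)$,

$$\log(\sigma_1\cdots\sigma_d)\le\sum_{j<n}\phi_d^{\alpha_j}\circ Y_{t_j},\qquad \log J_0(t_0,t)\ge\sum_{j<n}\psi^{\alpha_j}\circ Y_{t_j},$$

$$\Lambda_1+\dots+\Lambda_d=\sum_{j<n}\chi_d^{\alpha_j}\circ Y_{t_j}.$$

By (6), replacing $\phi_d$ by $\chi_d$, or $\psi$ by $\chi_N$, changes these sums by at most $n\delta T\le3\delta e^{\gamma t/3}/\gamma$ in $L^1(B)$.

The vector field (1) is transported by the flow, and its coordinates are $\xi=-e^{\gamma t}(\mathbf 1+\gamma v)$ and $\eta=0$. So the linear map defining $J_0(t_0,t)$ has smallest singular value at most $3e^{\gamma t}$. It follows that

$$J_0(t_0,t)\le Ce^{N\gamma t}\,\|(D\Phi_{t_0})^{-1}\|^{N-1}\,\sigma_1\cdots\sigma_{N-1}.$$

Since $\delta$ was arbitrary and $\Lambda_N=0$, we conclude that, up to errors $o(e^{\gamma t/3})$ in $L^1(B)$,

$$\sum_{j\le d}\log\sigma_j\le\sum_{j\le d}\Lambda_j\quad(d\le N),\qquad \sum_{j\le N-1}\log\sigma_j\ge\sum_{j\le N-1}\Lambda_j .$$

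The choices $d=N-1$, $N-2$ and $N$, together with $\sigma_N\ge e^{-\gamma t/2}$, give the three parts of (20).

*Step 4: the remaining assertions.*

Let $A_b=\{y\in B':\lambda_{N-1}(y)<b\}$. By Simányi's theorem, $|A_b|\to0$ as $b\to0$. Give $[0,t]$ the weight $e^{\gamma s/3}ds$. By (6) and Markov's inequality, for $x$ outside a set of measure $2|A_b|$, the times at which $Y_sx\in A_b$ carry at most half of the weight. For such $x$,

$$\Lambda_{N-1}\ge\frac{3b}{2\gamma}\big(e^{\gamma t/3}-1\big).$$

Together with (20), this proves the bound on $\sigma_{N-1}$.

In the ergodic case, $\lambda_j=\bar\lambda_j/\sqrt E$ almost everywhere. Proposition 1 gives $\sqrt{E(t)}\int_0^tE^{-1/2}ds\to3/\gamma$, and (21) follows from (20). ∎

## VI. Case study: wedge billiard with dissipation

Add gravity to the billiard Lagrangian of [2], and confine the particle to a symmetric wedge:

$$L=\tfrac12(\dot x^2+\dot y^2)-y-\gamma z,\qquad y\ge b|x|,\qquad b>0 .$$

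For $\gamma=0$ this is the billiard of Lehtihet and Miller [14], whose equivalence with two falling balls is well known [6]. The same change of variables works with friction. Put

$$q_1=y-b|x|,\qquad q_2=y+\frac{|x|}b,\qquad m_1=\frac1{1+b^2},\qquad m_2=\frac{b^2}{1+b^2}.$$

Then $|\dot q|^2=\dot x^2+\dot y^2$ and $\langle\mathbf 1,q\rangle=y$. Impacts with the walls have type $0$, and crossings of the axis have type $1$. Condition (10) reads $b<1$, which means that the wedge is obtuse.

In an obtuse wedge, therefore, every regular trajectory settles at the vertex with Lyapunov exponent $+\infty$. The coordinate $x$ is monotone during a flight, so the sequence of left and right walls hit by the particle determines the itinerary up to four possibilities. By Theorem 8, each such sequence on $[0,t]$ has probability at most $C\exp(-ce^{\gamma t/3})$ for a uniformly distributed initial state in $B$.

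Two frictionless balls with $m_1>m_2$ are ergodic on each energy level [8]. Theorem 9 thus gives

$$\sqrt{E(t)}\,\log\|D\Phi_t\|\longrightarrow\frac{3\bar\lambda_1}{\gamma}\quad\text{in measure},$$

where $\bar\lambda_1>0$ is the Lyapunov exponent of the frictionless wedge at unit energy.

In a right-angled wedge the masses are equal. The energy decays at the same exponential rate, but by Remark 3 the derivative of the flow stays bounded along every regular trajectory.

## VII. Conclusions and future work

We have shown that the nonsmooth Herglotz principle admits undriven systems that come to rest and remain chaotic for all time. For falling balls, linear friction preserves the monotonicity behind the hyperbolicity, while the loss of energy shortens the time between impacts. The following questions are not settled here:

- Whether the limit (21) holds almost everywhere.
- Whether each $\log\sigma_j$ with $j<N$ is asymptotic to $\Lambda_j$ when $N\ge3$. Theorem 9 identifies their sum and bounds the smallest one from below.
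- Whether Theorem 8 extends to nonincreasing masses with $m_1=m_2$ that are not all equal, or to Lagrangians that are nonlinear in the action.
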